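# Routing within Limited Time: the Trade-off between Throughput and Lateness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given weighted packets in an arbitrary store-and-forward network with edge bandwidth $B$ and unbounded queues, let $OPT(T)$ be the largest weight that can be delivered in $T$ steps. We ask how much of this weight an efficient algorithm can deliver if it may finish $s<T$ steps late. With $\Lambda=T/(s+1)$, we give a randomized algorithm that delivers expected weight $\Omega(OPT(T)/\Lambda^{1/B})$. So any fixed factor $1+\epsilon$ in time suffices for a constant-factor approximation. For fixed $B$ and large $\Lambda$, and unless $NP\subseteq BPP$, this guarantee is optimal up to a constant factor when routes are prescribed, and up to $O((\log\Lambda)^{1/B})$ when the algorithm chooses them. The method extends to individual release times and deadlines. For unit weights and positive slack, it also works online with a logarithmic loss.

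**Key words and phrases.** Packet routing, deadlines, bicriteria approximation, multicommodity flow, randomized rounding, product-form queues, integrality gaps, hardness of approximation.

## 1 Introduction

A network that cannot deliver all of its traffic on time must choose which packets to carry. Baveja and Srinivasan (2000), in their study of disjoint paths and packing, call the basic version of this problem *routing within limited time*: deliver a maximum-weight set of packets in $T$ steps. Their work offers two very different guarantees. If the bound $T$ must be respected, their Theorem 3.2, applied in the time-expanded network, loses a factor of $O(T)$ in weight. If time $c_1T$ is allowed, for a large enough constant $c_1$, their Corollary 3.3 loses only a constant factor. What happens in between? Is an overrun of one percent enough for a constant factor, and what is an overrun of $\sqrt T$ steps worth? We have not found these questions in the literature, and we answer them here.

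**Notation.** The network is a directed or undirected graph. In each step, a packet either waits or crosses one edge. At most $B$ packets may cross an edge in one step, where $B$ is a positive integer, and queues are unbounded. Packet $i$ has a source, a different destination, and a weight $w_i\ge0$. We consider both *prescribed routes*, where each packet comes with a simple path, and *free routes*, where the algorithm chooses the paths. Edges are denoted by $f$, and $[k]=\{1,\dots,k\}$. Logarithms are to base 2, and $\ln$ is the natural logarithm. A randomized algorithm is a $\gamma$-approximation if its expected weight is at least $1/\gamma$ times the optimum.

**(i) Routing within limited time.** Let $OPT(T)$ be the optimal weight for time bound $T$. Suppose the algorithm may use $T+s$ steps, where $0\le s<T$ is an integer, and put
$$\Lambda=T/(s+1).$$
Rounding methods for column-sparse packing (Baveja and Srinivasan (2000), Bansal et al. (2012)) give ratio $O(T^{1/B})$ and make no use of the extra steps. We know of no better earlier bound for general networks when $s<T$. The constant-factor result mentioned above rests on the theorem of Leighton, Maggs and Rao (1994), which schedules paths of congestion $C$ and dilation $D$ in $O(C+D)$ steps. The best published bound of this form that we know is $6.73(C+D)$ (Harris and Srinivasan (2019)), and the constant cannot be brought down to 1 (Rothvoß (2013)).

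We show that expected weight at least
$$\frac{OPT(T)}{400\,\Lambda^{1/B}}$$
can be delivered in $T+s$ steps, for prescribed or free routes (Corollary 3.1). For $B=1$, time $(1+\epsilon)T$ therefore gives ratio $O(1/\epsilon)$, and time $T+\sqrt T$ gives ratio $O(\sqrt T)$. Bandwidth $B\ge\log\Lambda$ gives an absolute constant. Our algorithm is randomized and does not bound the queues, whereas the schedule of length $c_1T$ of Baveja and Srinivasan has queues of constant size.

**(ii) Release times and deadlines.** More generally, let packet $i$ be allowed to move only in steps $r_i+1,\dots,D_i$. Its *admissible routes* are either one prescribed path, or all simple paths from its source to its destination with at most a given number of edges. An instance has *hop bound* $d$ and *slack* $s$ if every admissible route of every packet $i$ has at most $\min\{d,\,D_i-r_i-s\}$ edges.

Deadline problems of this kind have been studied on special networks (e.g., Adler et al. (1998)), and on general networks with stochastic arrivals (Tsanikidis and Ghaderi (2023)). For arbitrary networks and inputs, we give an $O(1+(d/(s+1))^{1/B})$-approximation that violates no deadline (Theorem 3.2). Its running time is polynomial in the input size and the largest deadline.

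**(iii) Lower bounds.** For prescribed routes, $\Theta(\Lambda^{1/B})$ is the worst-case gap between the fractional optimum for time $T$ and the integral optimum for time $T+s$. For $B=1$, the same holds with free routes (Theorem 4.1). Now fix $B$, let $\Lambda$ be large, and assume $NP\not\subseteq BPP$. Then every polynomial-time algorithm loses $\Omega(\Lambda^{1/B})$ with prescribed routes, and $\Omega((\Lambda/\log\Lambda)^{1/B})$ with free routes (Theorem 4.3).

The case $s=0$, $B=1$ with prescribed routes is essentially set packing. Its hardness is due to Hazan, Safra and Schwartz (2006) and Lee, Svensson and Thiery (2025), and Hajiaghayi and Mittal (2026) recently determined the leading constant. Our reductions build on the gadgets of the first two papers. The additional task is to make them withstand waiting, rerouting and larger bandwidth.

**(iv) Online routing.** For unit weights, Gu, Liu and Shen (2021) obtain competitive ratio $O(d)$, and ratio $O(\log d)$ when $B=\Omega(\log d)$. For unit weights and slack $1\le s\le d$, we obtain $O((d/s)^{1/B}\log(d+1))$ against an oblivious adversary (Theorem 5.1). Thus slack $\Omega(d)$ gives a logarithmic ratio even at unit bandwidth.

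The difficulty behind the upper bounds is that collisions propagate. It is easy to sample a fractional solution so that each packet expects few collisions. But a packet that waits is moved into new ones, and a single other packet can hold it up again and again. We resolve collisions by *measure-preserving* moves, so that the system has the same distribution after any number of moves as it had at the start.

This idea comes from the product form of last-come-first-served queueing networks (Kelly (1979)). Such networks have been emulated in discrete time, for stationary traffic, by El Gamal et al. (2006), Jagabathula and Shah (2008), and Shah and Xie (2017). Our Lemma 3.1 is an emulation argument of that kind. We add two devices. Places in a queue are rented out for limited periods, which lets a stationary process follow an arbitrary time-varying flow. Also, queues are arranged in layers of size $B$, which yields the exponent $1/B$.

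Section 2 sets up the relaxation and the measure-preserving moves. Section 3 gives the algorithms, and Section 4 the lower bounds. Section 5 treats the online problem, and Section 6 lists open questions.

## 2 The time-expanded relaxation and a probabilistic tool

### 2.1 Timetables

A *timetable* for packet $i$ is a sequence of *hops* $(f_1,\tau_1),\dots,(f_h,\tau_h)$, where $f_1,\dots,f_h$ is an admissible route and $r_i<\tau_1<\dots<\tau_h\le D_i$. Let $\Theta_i$ be the set of timetables for $i$. Our relaxation maximizes $\sum_i w_i\sum_{\theta\in\Theta_i}x_\theta$ over $x\ge0$, subject to
$$\sum_{\theta\in\Theta_i}x_\theta\le1\quad\text{for all } i,\qquad\quad \sum_{\theta\ni(f,t)}x_\theta\le B\quad\text{for all } f,t. \tag{1}$$
Its value $y^*$ is an upper bound on the optimum.

Program (1) is a multicommodity flow problem in the time-expanded network, with a counter for the number of hops. A walk that revisits a vertex can wait there instead. So flow decomposition gives an optimal solution of polynomial support, in time polynomial in the input size and the largest deadline.

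We use slack only through the following observation.

**Lemma 2.1** *Suppose the instance has slack $s$, and let $0\le u\le s$ be an integer. Any timetable for packet $i$ can be turned into one that ends by step $D_i-u$, by moving each hop at most $u$ steps earlier.*

**Proof:** Put $\tau'_j=\min\{\tau_j,\ D_i-u-(h-j)\}$. This sequence is strictly increasing and ends by $D_i-u$. Since $h\le D_i-r_i-s$, we have $\tau'_1>r_i$. Since $\tau_j\le D_i-(h-j)$, we have $\tau'_j\ge\tau_j-u$. ■

### 2.2 Layered stacks

Fix a set of $K$ *seats*. A *stack* is a possibly empty sequence of disjoint nonempty sets of seats, called *layers*. The last layer is the *top* layer and has at most $B$ seats. Every other layer has exactly $B$ seats, and these seats are called *buried*.

To *push* a seat that is outside the stack, we add it to the top layer. If that layer is full or the stack is empty, the seat starts a new layer. To *pop* a seat of the top layer, we remove it, and delete the layer if it becomes empty. Pushing and popping a given seat are inverse operations.

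Each seat in the stack holds one *token*, and seats outside the stack hold none. A *register* is a separate location that holds at most one token. An *exchange* between a register and a seat does nothing if the seat is buried. Otherwise the two swap their contents:

- If only the register holds a token, the token moves to the seat, and the seat is pushed.
- If only the seat holds a token, the token moves to the register, and the seat is popped.
- If both hold tokens, the tokens trade places and the stack is unchanged.

Consider finitely many stacks, each with its own $K$ seats, and finitely many registers. A *state* records the stacks and which registers are occupied. It does not record the identities of the tokens. For $\lambda>0$, let $\mu_\lambda$ be the distribution that gives a state with $n$ tokens probability proportional to $\lambda^n$. Under $\mu_\lambda$, all stacks and registers are independent, and each register is occupied with probability $\lambda/(1+\lambda)$.

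**Lemma 2.2** *Any fixed sequence of exchanges preserves $\mu_\lambda$.*

**Proof:** An exchange is an involution on the set of states, and it preserves the number of tokens. ■

**Lemma 2.3** *Suppose $\delta=(K\lambda)^B/B!<1$. Under $\mu_\lambda$, a given seat is buried with probability $\beta\le\lambda B\delta/(1-\delta)$.*

**Proof:** Let $X$ be the number of seats in the stack, and let $P_n=\Pr[X=n]$. For $n=aB+b\le K$ with $0\le b<B$, the number of stacks with $n$ seats is
$$\frac{K!}{(K-n)!\,(B!)^a\,b!}. \tag{2}$$
Hence $P_{n+1}\le K\lambda P_n$ and $P_{n+B}\le\delta P_n$. Summing over $n$ gives $\Pr[X>0]\le K\lambda$ and $\Pr[X>aB]\le\delta^aK\lambda$. The number of buried seats is $B$ times the number of integers $a\ge1$ with $X>aB$. Its expectation is therefore at most $BK\lambda\delta/(1-\delta)$. By symmetry, this expectation equals $K\beta$. ■

Formula (2) also shows how to sample a stack efficiently. Draw its size, draw a uniformly random sequence of that many distinct seats, and cut the sequence into layers.

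## 3 Approximation algorithms for routing with slack

The main results of this section are Theorems 3.1 and 3.2 and Corollary 3.1. The rounding procedure takes integers $M\ge1$ and $S\in[d]$, and a list of timetables called *tickets*. The tickets are numbered $1,2,\dots$, and repetitions are allowed. We assume:

**(R1)** Each packet $i$ has $n_i\le M$ tickets.

**(R2)** On each edge, the tickets have at most $2SMB$ hops in any $S+1$ consecutive steps.

### 3.1 The rounding process

Choose a rational $p$ with $\frac1{33}(S/d)^{1/B}\le p\le\frac14(S/(8d))^{1/B}$, and set
$$K=2SMB,\qquad \lambda=\frac{p}{2SM}.$$
Then $K\lambda=pB$ and $MS\lambda=p/2\le1/8$. The inequalities $B!\ge e(B/e)^B$ and $Be^B\le4^B$ give $B\delta\le(4p)^B/e\le S/(21d)$. In particular $\delta\le1/21$, so Lemma 2.3 yields
$$\beta\le\frac{S\lambda}{20d}. \tag{3}$$

Give each edge a stack with $K$ seats. Each hop $(f,\tau)$ of each ticket *rents* a seat of $f$ for *rounds* $\tau,\dots,\tau+S$. By (R2), at most $K$ rentals at an edge are active in any round. So we may give each rental, when it begins, a seat that is not currently rented. Renting does not change the state, and the seat may already hold a token.

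Give each ticket $(f_1,\tau_1),\dots,(f_h,\tau_h)$ its own registers, numbered $1,\dots,h+S$. For $j\in[h]$ and $0\le\ell\le S$, the ticket performs

> **Operation $(j,\ell)$:** in round $\tau_j+\ell$, make an exchange between register $j+\ell$ and the seat rented by hop $j$.

Operations are ordered first by round, then by ticket number, and then by increasing $j$. We draw the initial state from $\mu_\lambda$ and execute them all. Their sequence does not depend on the state. So by Lemma 2.2, the state has distribution $\mu_\lambda$ just before every operation.

The *candidates* of a ticket are the tokens that start in its registers $1,\dots,\lceil S/2\rceil$. To follow a candidate, note that register $u$ is used by operations of the form $(j,u-j)$. These occur in order of $j$, because $\tau_j-j$ is nondecreasing. A candidate that starts in register $1+\ell$ therefore first meets operation $(1,\ell)$. In general, suppose that a candidate is in a register and meets operation $(j,\ell)$, where $\ell\le S-1$. There are three cases.

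**(a)** The seat is buried. We say that the candidate *fails*.

**(b)** The candidate enters the seat, and all the operations $(j,\ell+1),\dots,(j,S)$ find the seat buried. Again the candidate *fails*.

**(c)** The candidate enters the seat, and leaves it at operation $(j,\ell')$, where $\ell<\ell'\le S$. We say that it *completes hop $j$*. It is now in register $j+\ell'$. If $j<h$, the next operation that it meets is $(j+1,\ell'-1)$.

A candidate that fails remains a token of the process, but we stop following it.

At the outset, each packet that has any candidates on its tickets designates one of them as its *representative*. The packet will make the hops that its representative completes, and it is abandoned if the representative fails. All other tokens exist only in the simulation.

### 3.2 From tokens to a schedule

Many tokens can leave a stack in one round, so the process is not yet a schedule.

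**Lemma 3.1** *We can efficiently assign a step to every hop completed by a representative so that no edge is used more than $B$ times in any step. A hop entered at operation $(j,\ell)$ and left at operation $(j,\ell')$ receives a step in $\{\tau_j+\ell,\dots,\tau_j+\ell'-1\}$.*

**Proof:** Say that the operations of ticket number $n$ in round $t$ happen at real time $t-1/(n+1)$. This agrees with the order of execution. The *stay* of a completed hop is the open time interval from entering the seat to leaving it. Its length is the integer $\ell'-\ell$, and the integers in it are exactly the $\ell'-\ell$ steps listed in the lemma.

Fix an edge, and consider the stays of representatives there. Routes are simple, so these stays belong to different tickets and have no endpoint in common. Give the seats of each layer distinct *lanes* from $[B]$. This is done arbitrarily at the start. Later, a pushed seat takes a lane that is unused in its layer, and keeps it until it is popped.

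Suppose that two stays have the same lane, and that the second begins during the first. At that moment the second seat is in the top layer. The first seat has the same lane, so it is in a lower layer. It remains buried as long as the second seat is in the stack, and so the second stay ends first. Hence any two stays in one lane are disjoint or strictly nested.

Let $I$ be a stay of length $n$. The maximal stays of the same lane that lie strictly inside $I$ are disjoint, and their total length is less than $n$. Their lengths are integers, so together they contain at most $n-1$ integers. Assign to $I$ the least of its $n$ integers that lies in none of them. Stays in one lane then receive different steps, and there are $B$ lanes. ■

In the notation of the lemma, the next hop of the packet receives a step that is at least $\tau_{j+1}+\ell'-1>\tau_j+\ell'-1$. So each packet makes its hops in order, and we have a valid schedule. Hop $j$ is made in one of the steps $\tau_j,\dots,\tau_j+S-1$.

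### 3.3 The approximation guarantee

**Lemma 3.2** *The expected number of candidates of a given ticket that fail is at most $S\lambda/9$.*

**Proof:** A failure of type (a) needs an operation with $\ell\le S-1$ that finds its register occupied and its seat buried. The ticket has at most $dS$ operations with $\ell\le S-1$. By independence under $\mu_\lambda$, each causes such a failure with probability at most $\lambda\beta$.

For type (b), call an operation with $\ell\ge1$ *blocked* if it finds its seat buried, and charge it to the token in that seat. The ticket has at most $dS\beta$ blocked operations in expectation. In case (c), a candidate is charged $\ell'-\ell-1$ times. This is exactly the increase in its entry index $\ell$ from this hop to the next. In case (b), it is charged $S-\ell$ times. Its first entry index is at most $\lceil S/2\rceil-1$. So a candidate that fails by (b) has been charged at least $S-\lceil S/2\rceil+1\ge S/2$ times in all. The expected number of such candidates is therefore at most $2d\beta$.

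By (3), the total is at most $(S\lambda+2)d\beta\le\frac{17}{8}\cdot\frac{S\lambda}{20}\le\frac{S\lambda}{9}$. ■

**Theorem 3.1** *Under (R1) and (R2), the process produces a valid schedule with the following property. With probability at least*
$$\frac1{198}\cdot\frac{n_i}{M}\cdot\Big(\frac Sd\Big)^{1/B},$$
*packet $i$ is delivered along the route of one of its tickets, making each hop between $0$ and $S-1$ steps later than that ticket specifies.*

**Proof:** Put $z=n_i\lceil S/2\rceil\lambda$, so that $z\le MS\lambda\le1/8$. Packet $i$ has a representative with probability
$$1-(1+\lambda)^{-n_i\lceil S/2\rceil}\ \ge\ \frac z{1+z}\ \ge\ \frac49\,n_iS\lambda .$$
By Lemma 3.2, the probability that any of its candidates fails is at most $n_iS\lambda/9$. So the packet has a representative that completes every hop with probability at least $n_iS\lambda/3=n_ip/(6M)$. Lemma 3.1 and the choice of $p$ finish the proof. ■

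**Theorem 3.2** *For any instance with hop bound $d$ and slack $s\ge0$, a randomized algorithm delivers expected weight at least*
$$\frac{y^*}{400}\cdot\min\Big\{1,\ \Big(\frac{s+1}{d}\Big)^{1/B}\Big\}$$
*while respecting all release times and deadlines. It runs in time polynomial in the input size and the largest deadline.*

**Proof:** We may assume that $B$ is less than the number of packets, since otherwise no conflicts arise. Let $x$ be an optimal solution of (1), supported on polynomially many timetables, say $Q\ge1$. Put $M=2Q$, and issue $\lfloor Mx_\theta\rfloor$ tickets for each timetable $\theta$. Then (R1) holds, and each pair $(f,t)$ is on at most $MB$ tickets. Any packet that has a timetable has weight at most $y^*$. Hence
$$\sum_i w_in_i/M\ \ge\ y^*-Qy^*/M\ =\ y^*/2.$$

Let $S=\min\{s+1,d\}$, and apply Lemma 2.1 to every ticket with $u=S-1$. The hops that now lie in $S+1$ given consecutive steps came from $2S$ consecutive steps, so (R2) holds. Apply Theorem 3.1. A delivered packet $i$ arrives by step $(D_i-u)+(S-1)=D_i$. The expected weight is at least $(y^*/396)(S/d)^{1/B}$. ■

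For routing within limited time, let $y^*(T)\ge OPT(T)$ denote the value of (1) when all $r_i=0$ and all $D_i=T$.

**Corollary 3.1** *For prescribed or free routes and any $0\le s<T$, a randomized polynomial-time algorithm delivers expected weight at least $y^*(T)/(400\Lambda^{1/B})$ within $T+s$ steps. In particular, for $0<\epsilon<1$, it delivers expected weight at least $\epsilon^{1/B}\,OPT(T)/400$ within time $(1+\epsilon)T$.*

**Proof:** If $T$ exceeds the number of packets times the number of vertices, send the packets one at a time. Otherwise, admit only routes with at most $T$ edges, and set all deadlines to $T+s$. This instance has hop bound $T$, slack $s$, and fractional value at least $y^*(T)$, so Theorem 3.2 applies. For the last claim, take $s=\lfloor\epsilon T\rfloor$. ■

## 4 Integrality gaps and hardness

In this section all weights are 1. The graphs may be taken undirected, or directed from each level to the next. We state the results for routing within limited time. They also apply to the setting of Theorem 3.2, because the optimum for hop bound $T$ and deadline $T+s$ lies between $OPT(T)$ and $OPT(T+s)$.

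### 4.1 Making the extra steps useless

A *block* $H$ of height $h$ is a graph with levels $0,\dots,h$ in which every edge joins consecutive levels. Level $0$ consists of $N$ *inputs* of degree one, and level $h$ consists of $N$ *outputs*. Both are indexed by $\mathbb Z_N$. An *$i$-path* is a path with $h$ edges from input $i$ to output $i$. With prescribed routes, one $i$-path is allowed for each $i$. With free routes, all of them are allowed.

Let $\alpha(H)$ be the largest size of a multiset of allowed paths that uses each edge at most $B$ times. Let $\alpha^*(H)$ be the corresponding fractional optimum.

**Lemma 4.1** *Let $H$ have height $h\le\Lambda/5$. Put $q=4(s+1)$ and $\Gamma=(s+1)N^{q-1}$. There is a routing instance, with the same type of routes as $H$, such that*
$$OPT(T)\ge\Gamma\alpha(H),\qquad y^*(T)\ge\Gamma\alpha^*(H),\qquad OPT(T+s)\le4\Gamma\alpha(H).$$
*For fixed $T$ and $B$, it can be constructed from $H$ in polynomial time.*

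**Proof:** We join copies of $H$ in the pattern of a butterfly. For $x\in\mathbb Z_N^q$, let $|x|=\sum_jx_j\in\mathbb Z_N$. Create a vertex $(j,x)$ for each $0\le j\le q$ and each $x$. *Stage* $j\in[q]$ has one copy of $H$ for each of the $N^{q-1}$ classes of vectors that agree outside coordinate $j$. For each $x$ in the class, input $|x|$ of the copy is the vertex $(j-1,x)$, and output $|x|$ is the vertex $(j,x)$.

Attach to each $(q,x)$ a private *tail* of $T-s-qh$ edges. This number is nonnegative because $\Lambda\ge5h\ge5$. Create $B(s+1)$ packets from $(0,x)$ to the end of this tail. If routes are prescribed, these packets follow the allowed $|x|$-path in every stage.

Take an optimal multiset for $H$, and suppose it has $m_i$ paths for index $i$. Since inputs have degree one, $m_i\le B$. In each of the steps $1,\dots,s+1$, launch $m_{|x|}$ packets from each $(0,x)$. They follow the $|x|$-paths of the multiset in every stage and never wait. Packets launched in different steps are never at the same level while moving, so the schedule is valid. It delivers $\Gamma\alpha(H)$ packets by step $T$. The fractional bound follows in the same way.

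Now consider a packet from $(0,x)$ that is delivered within $T+s$ steps. It needs $h$ steps in each stage and $T-s-qh$ steps on its tail, so it has at most $2s$ further steps. Call a stage *clean* for the packet if the packet crosses edges of that stage in exactly $h$ steps, and these steps are consecutive. In any other stage, the packet makes an extra move or waits at an interior vertex. So at least $q-2s\ge q/2$ stages are clean.

Suppose that stage $j$ is clean. The packet then crosses it just once, from some $(j-1,y)$ to some $(j,y')$, where $y$ and $y'$ agree outside coordinate $j$. No other stage can change coordinate $j$, so $y_j=x_j=y'_j$. Thus $y=y'$, and the packet follows an allowed path in a copy of $H$. It begins this path in one of the $2s+1$ steps $(j-1)h+1,\dots,(j-1)h+2s+1$.

At most $\alpha(H)$ packets can begin such a crossing of a given copy in a given step, since they reach every level simultaneously. Counting pairs of a delivered packet and a clean stage gives
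$$\frac q2\cdot OPT(T+s)\le qN^{q-1}(2s+1)\,\alpha(H),$$
which implies the last bound. ■

Our blocks come from *$k$-layer systems*. Such a system has $N$ *items* and $k$ disjoint layers of *resources*, and each item uses one resource in each layer. A set of items is *feasible* if no resource is used by more than $B$ of them. Let $\nu$ be the largest size of a feasible set.

To form the block, create an edge for each resource, and a vertex $(i,\ell)$ for each item $i$ and each $0\le\ell\le k$. For the resource that $i$ uses in layer $\ell$, join $(i,\ell-1)$ to the first endpoint of its edge, and join the second endpoint to $(i,\ell)$. The block has height $3k$. Item $i$ has its *own path* through the vertices $(i,\ell)$ and its resources. If own paths are the only allowed paths, then
$$\nu\le\alpha\le B\nu. \tag{4}$$

### 4.2 The integrality gap

**Theorem 4.1** *For all $0\le s<T$, there are instances with $y^*(T)/OPT(T+s)=\Omega(\Lambda^{1/B})$: (i) for every $B$ with prescribed routes, and (ii) for $B=1$ with free routes. The implied constant is absolute.*

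**Proof:** We apply Lemma 4.1 to two standard examples. If $\Lambda^{1/B}$ is below any given absolute constant, a single packet suffices. So assume that it is large.

(i) Let $n=\lfloor(\Lambda/15)^{1/B}/(2e)\rfloor$. Take $N=nB+1$ items, with one resource shared by each set of $B+1$ items. Greedy coloring splits these sets into $k\le(B+1)\binom{nB}{B}\le(2en)^B$ layers of pairwise disjoint sets. Complete each layer with private resources. The height is at most $\Lambda/5$. Any $B+1$ own paths share an edge, so $\alpha\le B$. Giving each own path the value $B/(B+1)$ shows that $\alpha^*\ge nB/2$.

(ii) We use the crossing example of Garg, Vazirani and Yannakakis (1997). Let $N=\lfloor\Lambda/15\rfloor$. Odd-even transposition sort reverses a list of $N$ items in $N$ rounds of disjoint adjacent swaps. In layer $\ell$, let each pair swapped in round $\ell$ share a resource, and give the other items private resources.

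Drawn level by level in the current order of the list, the block is a plane graph of maximum degree three. For $i\ne i'$, any $i$-path and any $i'$-path begin and end in opposite orders. So they share an interior vertex, and hence an edge. Two $i$-paths share their first edge. Thus $\alpha=1$, while the own paths give $\alpha^*\ge N/2$. ■

### 4.3 Hardness of approximation

We use the following result of Lee, Svensson and Thiery (2025). It is Theorem 4.1 of their arXiv version, together with their Remark 2.2, for arity 6 and $\varepsilon=1/2$.

**Theorem 4.2 (Lee, Svensson and Thiery)** *Let $R$ be a sufficiently large fixed prime. Consider systems of $m$ constraints on variables with values in $\mathbb F_R$. The variables are split into six parts, each constraint involves one variable from each part, and each variable occurs in at most $R$ constraints. Unless $NP\subseteq BPP$, no randomized polynomial-time algorithm distinguishes between these cases:*

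*YES: some assignment satisfies at least $m/2$ constraints.*

*NO: every assignment satisfies at most $3m/R$ constraints.*

We discard variables that occur in no constraint. An *option* is a pair $(c,a)$, where $c$ is a constraint and $a$ is a satisfying assignment to its six variables. There are at most $R^6m$ options.

**Lemma 4.2** *In the NO case, if each variable is given a list of at most $B$ values, then at most $3B^6m/R$ options use only listed values.*

**Proof:** Assign each variable a uniformly random value from its list, or any value if the list is empty. Each option in question agrees with this assignment with probability at least $B^{-6}$. At most $3m/R$ options agree with any one assignment. ■

**Theorem 4.3** *For each $B$, there are constants $c_B>0$ and $\Lambda_B$ with the following property. Fix any $0\le s<T$ with $\Lambda\ge\Lambda_B$. Unless $NP\subseteq BPP$, no randomized polynomial-time algorithm delivers expected weight $OPT(T)/\gamma$ within $T+s$ steps on all instances, where*

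*(i) $\gamma=c_B\Lambda^{1/B}$ for prescribed routes, and*

*(ii) $\gamma=c_B(\Lambda/\log\Lambda)^{1/B}$ for free routes.*

**Proof:** Implied constants in this proof may depend on $B$. From an instance of Theorem 4.2 we build a block whose value $\alpha$ has a gap of $\Omega(R)$ between the YES and NO cases. Its height is $O(R^B)$ in part (i), and $O(R^B\log R)$ in part (ii).

By Bertrand's postulate, we can choose a prime $R$ of order $\Lambda^{1/B}$, respectively $(\Lambda/\log\Lambda)^{1/B}$, for which the height is at most $\Lambda/5$. Lemma 4.1 then gives a gap of $\Omega(R)$ between $OPT(T)$ in the YES case and $OPT(T+s)$ in the NO case. If $c_B$ is small enough, the best of polynomially many runs of the supposed algorithm distinguishes the cases. It remains to build the blocks.

**(i)** We extend the line gadget of Lee, Svensson and Thiery to hyperplanes. The items are the options. For each variable $v$, label the constraints $c$ that contain it by distinct elements $b_v(c)\in\mathbb F_R$. There is a layer for each part $g\in[6]$ and each $z\in\mathbb F_R^B$. Its resources are indexed by pairs $(v,y)$, with $v$ in part $g$ and $y\in\mathbb F_R$. In this layer, option $(c,a)$ uses the resource $(v,y)$ for which $v$ is the variable of $c$ in part $g$ and
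$$y+z_1a(v)+z_2a(v)^2+\dots+z_Ba(v)^B=b_v(c). \tag{5}$$
The block has height $18R^B$.

Options that agree with one assignment share no resource. So $\nu\ge m/2$ in the YES case. If $B+1$ options give distinct values to $v$, their equations (5) form a nonsingular Vandermonde system in $(y,z)$, and so they all share a resource. Hence a feasible set gives each variable at most $B$ values. By Lemma 4.2, $\nu\le3B^6m/R$ in the NO case. Now (4) gives the required gap.

**(ii)** We use a random gadget in the style of Hazan, Safra and Schwartz (2006). We then force the routes by removing short cycles, as in Andrews and Zhang (2006). Put
$$L=\lceil43B^6\,8^{B+1}R^B\ln R\rceil,\qquad k=6L,\qquad Z=k^2(4kR^6m^2)^k.$$
Let $M$ be the least multiple of $R$ that is at least $\max\{40Z,\ 12(8R)^{B+1}\ln B\}$. It is polynomial in $m$.

The items are the pairs $(o,u)$, where $o$ is an option and $u\in[M]$. Each of the six parts has $L$ layers. In each such layer, a variable $v$ of that part owns $W_v=M\deg(v)$ resources, where $\deg(v)$ is the number of constraints containing $v$. Thus each layer has $mM$ resources, and $\sum_vW_v=6mM$. For each layer, choose the following uniformly and independently:

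- for each option $o$, a permutation $\sigma_o$ of $[M]$;
- for each variable $v$ of the layer's part and each value $b$, a bijection $\pi_{v,b}$ from $\{(c,u):v\in c,\ u\in[M]\}$ to the resources of $v$.

If $o=(c,a)$ and $v$ is the variable of $c$ in this part, then item $(o,u)$ uses the resource $\pi_{v,a(v)}(c,\sigma_o(u))$.

*The YES case.* At least $mM/2$ items have options that agree with a best assignment. No two of them share a resource.

*The NO case.* Fix a set $F$ of $n=6B^6mM/R$ items. For each variable $v$, rank the values by how many items of $F$ give them to $v$, most frequent first. Let $t_v$ be the number of items of $F$ that give $v$ a value outside the first $B$. By Lemma 4.2,
$$\sum_vt_v\ \ge\ n-3B^6mM/R\ =\ n/2. \tag{6}$$
Deal the values of $v$ cyclically, in order of rank, into $B+1$ groups. The last group accounts for the fewest items. It accounts for at least $t_v/(B+1)$ items, because the value of rank $j(B+1)$ is at least as frequent as each of the next $B$ values. Define $\rho_v=t_v/(B(B+1)W_v)$.

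Fix a layer of the part containing $v$. Let $U_0,\dots,U_B$ be the sets of resources of $v$ used by the items of $F$ in the $B+1$ groups. These sets are independent, and each is uniformly distributed given its size. If $F$ is feasible, then each has size at least $\rho_vW_v$, and their intersection is empty.

Condition on any such sizes; in particular $\rho_v\le1$. Suppose that $|U_0\cap\dots\cap U_{j-1}|\ge(\rho_v/2)^jW_v$, as is true for $j=1$. The size of the intersection with $U_j$ is then hypergeometric, with mean $\eta\ge2(\rho_v/2)^{j+1}W_v$. By the Chernoff bound for sampling without replacement (Hoeffding (1963)), it is below $\eta/2$ with probability at most $e^{-\eta/8}$. Summing over $j\in[B]$, the full intersection is empty with probability at most
$$B\exp\big(-(\rho_v/2)^{B+1}W_v/4\big).$$

These events are independent over all layers and variables. By (6), the average of the $\rho_v$, weighted by $W_v$, is at least $1/(4R)$. There are at most $6m$ variables. So convexity and the choice of $M$ give
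$$\Pr[F\text{ is feasible}]\le B^{6mL}\exp\Big(-\frac{3LmM}{2(8R)^{B+1}}\Big)\le\exp\Big(-\frac{LmM}{(8R)^{B+1}}\Big)\le R^{-43B^6mM/R}.$$
There are at most $(eR^6mM/n)^n\le R^{7n}=R^{42B^6mM/R}$ choices of $F$. Hence $\nu<n$ with probability at least $1-1/R$.

*Forcing the routes.* Call a cycle in the item–resource incidence graph *short* if it contains at most $k$ resources. Suppose that item $i$ has an $i$-path other than its own. That path leaves the own path at one resource of $i$, and first returns to it at a later one. So $i$ lies on a short cycle.

Condition on all the bijections $\pi_{v,b}$. A given incidence is then impossible, or it prescribes one value of one permutation $\sigma_o$. Since $M\ge4k$, any $2j\le2k$ distinct incidences occur together with probability at most $(2/M)^{2j}$. The expected number of cycles with $j$ resources is therefore at most
$$(R^6mM)^j\,(kmM)^j\,(2/M)^{2j}=(4kR^6m^2)^j.$$
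So the expected number of items on short cycles is at most $Z$. With probability at least $9/10$, there are at most $M/4$ of them.

Delete all items on short cycles, and form the block, which has height $18L$. Every $i$-path is now an own path, so (4) applies. With probability at least $9/10$ in each case, $\alpha\ge mM/4$ for a YES instance, and $\alpha\le6B^7mM/R$ for a NO instance. This is the required gap. ■

## 5 An extension to online routing

Suppose that packet $i$ is revealed only just before step $r_i+1$. The network, $d$ and $s$ are known in advance. The input does not depend on the algorithm's random choices, and packets may be abandoned in transit. We issue tickets by the exponential pricing method of Awerbuch, Azar and Plotkin (1993), in the form given by Buchbinder and Naor (2009).

**Theorem 5.1** *For unit weights, hop bound $d$ and slack $1\le s\le d$, there is a randomized online algorithm with competitive ratio $O((d/s)^{1/B}\log(d+1))$.*

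**Proof:** Let $M=\lceil\log(3d+1)\rceil$. Give each pair $(f,t)$ a price, initially zero. When a packet arrives, repeat the following as long as it has fewer than $M$ tickets and has a timetable of total price less than 1. Issue a ticket for that timetable, and replace the price $z$ of each of its hops by $(1+1/B)z+1/(Bd)$.

A pair that has been used $n$ times has price $((1+1/B)^n-1)/d\ge(2^{n/B}-1)/d$. No price exceeds 3, so each pair is used at most $MB$ times.

Suppose that $N$ tickets are issued in all. Each raises the sum of the prices by at most $2/B$, so the final sum is at most $2N/B$. At most $N$ packets receive $M$ tickets. Every timetable of every other packet has final price at least 1. An optimal schedule uses each pair at most $B$ times, so it delivers at most $2N$ of these other packets. Hence $OPT\le3N$.

Put $S=\lceil s/2\rceil$, and apply Lemma 2.1 with $u=s$ to each ticket after it has been priced. The hops in $S+1$ consecutive steps now come from $s+S+1\le4S$ consecutive steps. So (R1) and (R2) hold with $2M$ in place of $M$. By Theorem 3.1, the rounding process delivers at least $N(S/d)^{1/B}/(396M)$ packets in expectation. This gives the claimed ratio.

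It remains to run the process online. Number the tickets in order of issue. Sample the stacks at the start, and sample a packet's registers when it arrives. All rentals and operations up to round $t$ belong to packets with $r_i<t$, so round $t$ can be simulated before step $t$.

The step that Lemma 3.1 assigns to a stay is known when the stay ends. A stay that contains $t$ ends by round $t+S$. We can therefore make, in step $t+S$, the moves that the lemma assigns to step $t$. This uniform shift keeps the schedule valid. A delivered packet $i$ arrives by step $(D_i-s)+(S-1)+S\le D_i$. ■

## 6 Conclusions

For packet routing, $s$ spare steps replace the path length $d$ in the familiar bound $d^{1/B}$ by $d/(s+1)$. With prescribed routes and fixed bandwidth, this is the approximation threshold up to a constant factor, assuming $NP\not\subseteq BPP$.

Three questions remain open.

1. With free routes, our algorithm and our hardness bound differ by a factor of $(\log\Lambda)^{1/B}$. For $B=1$, Theorem 4.1 shows that an improved algorithm could not be analyzed against relaxation (1) alone.
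2. We do not know whether the same trade-off can be achieved deterministically, or with queues of constant size.
3. Our guarantee compares the smallest slack with the longest route. Is there an $O(1/\epsilon)$-approximation when each packet has slack only $\epsilon$ times the length of its own route?

## References

Adler, M., A. L. Rosenberg, R. K. Sitaraman, W. Unger (1998). Scheduling time-constrained communication in linear networks. *Proc. ACM Symposium on Parallel Algorithms and Architectures*.

Andrews, M., L. Zhang (2006). Logarithmic hardness of the undirected edge-disjoint paths problem. *Journal of the ACM* **53** 745–761.

Awerbuch, B., Y. Azar, S. Plotkin (1993). Throughput-competitive on-line routing. *Proc. IEEE Symposium on Foundations of Computer Science*, 32–40.

Bansal, N., N. Korula, V. Nagarajan, A. Srinivasan (2012). Solving packing integer programs via randomized rounding with alterations. *Theory of Computing* **8** 533–565.

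Baveja, A., A. Srinivasan (2000). Approximation algorithms for disjoint paths and related routing and packing problems. *Mathematics of Operations Research* **25** 255–280.

Buchbinder, N., J. Naor (2009). Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research* **34** 270–286.

El Gamal, A., J. Mammen, B. Prabhakar, D. Shah (2006). Optimal throughput-delay scaling in wireless networks, Part II: constant-size packets. *IEEE Transactions on Information Theory* **52** 5111–5116.

Garg, N., V. V. Vazirani, M. Yannakakis (1997). Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica* **18** 3–20.

Gu, Y., B. Liu, X. Shen (2021). Asymptotically optimal online scheduling with arbitrary hard deadlines in multi-hop communication networks. *IEEE/ACM Transactions on Networking* **29**.

Hajiaghayi, M., D. Mittal (2026). Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662.

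Harris, D. G., A. Srinivasan (2019). The Moser–Tardos framework with partial resampling. *Journal of the ACM* **66**. arXiv:1406.5943.

Hazan, E., S. Safra, O. Schwartz (2006). On the complexity of approximating $k$-set packing. *Computational Complexity* **15** 20–39.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

Jagabathula, S., D. Shah (2008). Optimal delay scheduling in networks with arbitrary constraints. *Proc. ACM SIGMETRICS*.

Kelly, F. P. (1979). *Reversibility and Stochastic Networks*. Wiley, Chichester.

Lee, E., O. Svensson, T. Thiery (2025). Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. *Proc. ACM Symposium on Theory of Computing*. arXiv:2409.17831.

Leighton, F. T., B. M. Maggs, S. B. Rao (1994). Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. *Combinatorica* **14** 167–186.

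Rothvoß, T. (2013). A simpler proof for $O(\text{congestion}+\text{dilation})$ packet routing. *Proc. Conference on Integer Programming and Combinatorial Optimization*. arXiv:1206.3718.

Shah, D., Q. Xie (2017). Centralized congestion control and scheduling in a datacenter. arXiv:1710.02548.

Tsanikidis, C., J. Ghaderi (2023). Near-optimal packet scheduling in multihop networks with end-to-end deadline constraints. arXiv:2310.19077.
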